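\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Unbiased Experience Selection Beyond Independent Sampling: A One-Pass Rule and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-based experience selection for policy gradient imitates an ideal sampler that draws trajectories independently, in proportion to their gradient norms. We ask how small the variance of an unbiased estimate built from $b$ of $n$ trajectories can be when the selection and the weights are arbitrary. Our bounds are governed by $\Phi_k$, the least total distance from the per-trajectory gradients to a $k$-dimensional subspace. We give an overwriting rule for a buffer of $b=16k$ slots, $k\ge 30$, that sees each trajectory once. On every fixed stream it keeps nonnegative unbiased weights and estimates the gradient sum with variance at most $400\Phi_k^2/k$. It needs inner products between gradients, but not the subspace. Conversely, every set of $n$ trajectories has a subset on which every unbiased estimator using $b$ trajectories has variance at least $\Phi_m^2/m$, where $m=O(b\log(en/b))$, even if it sees all gradients in advance. Hence, with a logarithmic factor more slots, our rule does as well on every set of trajectories as any conditionally unbiased overwriting rule does in its worst arrival order. The logarithm cannot be dropped from the lower bound. It disappears in the worst case over streams from a given bounded set, where Kolmogorov widths determine the optimal variance up to constant factors in the variance and the buffer size.
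\end{abstract}

\section{Introduction}

Off-policy policy gradient methods store past trajectories and reuse them through importance ratios~\cite{lin,williams}. Only part of this experience can be used. A mini-batch is smaller than the replay buffer, and the buffer is smaller than the history of the agent. Both reductions add variance to the gradient estimate.

Mohamad and Montana~\cite{aes} proposed to select experience so as to minimise this variance without introducing bias. Following work on online variance reduction~\cite{borsos}, they draw trajectories independently from a learned distribution. Their benchmark samples in proportion to gradient norms, which is optimal for independent importance sampling~\cite{zhaozhang,alain}. They leave better treatments of buffer overwriting to future work, and suggest working with the geometry of the experiences instead of their indices.

Independent sampling is a real restriction. Its variance decays as $1/b$ in the batch size $b$, whatever the geometry of the gradients. Stratified and repulsive mini-batches can do better~\cite{strat,repulsive,dpp}. This leaves two questions. What is the least variance over \emph{all} unbiased ways of selecting and weighting $b$ trajectories? Can a buffer approach that variance when it must decide what to discard as the trajectories arrive?

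In this paper we answer both questions, up to a logarithmic factor in $b$, for a benchmark that takes the worst case over subsets of the given trajectories. Let $g_1,\dots,g_n$ be the per-trajectory gradients and let
\[
\Phi_k=\min_{\dim V\le k}\ \sum_{i=1}^n\dist(g_i,V),
\]
where $V$ ranges over linear subspaces. Our results are as follows.

\begin{itemize}
\item \emph{A lower bound for all unbiased estimators} (Theorem~1). Some subset of the $g_i$ has a sum that cannot be estimated without bias from $b$ of the gradients with variance below $\Phi_m^2/m$, where $m=\lceil 74\,b\log(en/b)\rceil$. The estimator may inspect every gradient and use arbitrary real weights. The logarithm is necessary (Proposition~1).
\item \emph{A one-pass rule} (Theorem~2). Given inner products between gradients, a buffer of $16k$ slots, $k\ge30$, can maintain nonnegative unbiased weights with variance at most $400\Phi_k^2/k$ on any fixed stream. There is no logarithmic loss in the length of the stream. If trajectories depend on the contents of the buffer, the bound holds relative to any subspace fixed in advance.
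\item \emph{Optimality} (Corollaries~1 and~2). With $O(b\log(en/b))$ slots, the rule matches the worst-order variance of every conditionally unbiased $b$-slot rule, on every set of trajectories. In the worst case over streams from a bounded set, $O(b)$ slots suffice.
\end{itemize}

Throughout, variance means the variance due to selection, measured against the estimate that uses all $n$ trajectories.

\section{Background}

\subsection{Markov Decision Processes}

An agent follows a policy $\pi_\theta$, $\theta\in\R^d$, in an episodic Markov decision process. An episode produces a trajectory $\tau$ with density $p_\theta(\tau)$ and return $R(\tau)$. The objective is $J(\theta)=\E_{p_\theta}R(\tau)$. Under the usual regularity conditions,
\[
\nabla J(\theta)=\E_{p_\theta}\big[R(\tau)\,\psi_\theta(\tau)\big],\qquad \psi_\theta=\nabla\log p_\theta .
\]

\subsection{Policy gradient and experience replay}

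\textbf{Off-policy gradients}. A trajectory $\tau_i$ drawn from a behaviour density $q_i$ contributes
\begin{equation}\label{eq:gi}
g_i(\theta)=\frac{p_\theta(\tau_i)}{q_i(\tau_i)}\,R(\tau_i)\,\psi_\theta(\tau_i).
\end{equation}
The estimate based on all trajectories is $G/n$, where $G=\sum_{i\le n}g_i$. We work with $G$ itself.

\textbf{Gradients at several parameters}. We take the $g_i$ to be elements of a real separable Hilbert space $\cH$. The choice $\cH=\R^d$ describes a single parameter, as for the dynamic competitor of~\cite{aes}. Concatenating the gradients at $T$ parameters gives $\cH=\R^{dT}$, as for the static competitor. One may also take a space of vector fields $\theta\mapsto g(\theta)$ whose norm dominates the supremum norm. An error bound in $\cH$ then holds at all parameters at once, including those obtained by training on the buffer.

\textbf{Independent sampling}. Draw $b$ indices independently from a distribution $p$ and average the vectors $g_i/p(i)$. The variance is least for $p(i)\propto\|g_i\|$, when it equals
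\begin{equation}\label{eq:iid}
\cV_b^{\mathrm{iid}}=\frac1b\Big[\Big(\sum_i\|g_i\|\Big)^2-\|G\|^2\Big]\ \ge\ \frac{\Phi_1^2}{b}.
\end{equation}
To see the inequality when $G\neq0$, let $u=G/\|G\|$ and apply the triangle inequality to the planar vectors $(\langle u,g_i\rangle,\dist(g_i,\R u))$. The case $G=0$ is immediate.

\section{Methodology}

\subsection{Problem Formulation}

For $r\in[0,1]^n$ let $G_r=\sum_i r_ig_i$. By~\eqref{eq:gi}, this is the gradient sum after the return of trajectory $i$ is multiplied by $r_i$. Define
\[
\cV_b(r)=\inf\Big\{\E\|\hat G-G_r\|^2:\ \E\hat G=G_r,\ \hat G\text{ is a.s.\ a linear combination of at most $b$ of the }g_i\Big\}.
\]
The selected indices and their weights may have any joint law, and this law may depend on $r$ and on all the $g_i$.

The number $\cV_b(\one)$ can be small through exact cancellation. For the buffer $\pm e_1,\dots,\pm e_{n/2}$ with orthonormal $e_j$ it is zero, although the sum of the positive half is hard to estimate. We therefore use the benchmark
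\begin{equation}\label{eq:bench}
\cV_b^{\epsilon}=\max_{r\in\{1-\epsilon,\,1\}^n}\cV_b(r),\qquad 0<\epsilon\le1 .
\end{equation}
For small $\epsilon$, this allows a small relative change in each return. For $\epsilon=1$, it is the worst case over subsets, as in hereditary discrepancy~\cite{lsv}.

An \emph{overwriting rule with $b$ slots} receives $g_1,g_2,\dots$ in order. After arrival $t$ it holds at most $b$ of these vectors, together with a linear combination $\hat G_t$ of them. The rule is \emph{conditionally unbiased} if $\hat G_t-\sum_{i\le t}g_i$ is a martingale started at zero. This is the natural requirement in reinforcement learning, where later trajectories depend on what the buffer has kept.

We first consider a static buffer and then turn to overwriting. Logarithms are natural, and $\Diag(M)$ is the diagonal part of a matrix $M$.

\subsection{Experience selection from a static buffer}

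The lower bound starts by shrinking the directions that carry too much of the gradients.

\textbf{Lemma 1}. Let $m\ge1$ be an integer with $\Phi_m>0$. There is a linear map $P$ on $\spn\{g_i\}$ with $\|P\|\le1$ such that $S=\sum_i\|Pg_i\|$ satisfies
\[
S\ge\Phi_m\qquad\text{and}\qquad\|PG_r\|^2\le S^2/m\quad\text{for all }r\in[0,1]^n .
\]
\textit{Proof}. See Appendix~\ref{app:l1}.

After this transformation every target $PG_r$ is short. We then choose $r$ so that every unbiased $b$-term estimate of the target is long on average. The difference must be variance.

\textbf{Theorem 1}. Let $g_1,\dots,g_n\in\cH$, $1\le b\le n$ and $0<\epsilon\le1$. For every integer $m\ge74\,\epsilon^{-2}\,b\log(en/b)$,
\[
\cV_b^{\epsilon}\ \ge\ \frac{\Phi_m^2}{m}.
\]
\textit{Proof}. See Appendix~\ref{app:t1}.

The logarithm counts the information carried by the choice of $b$ indices. It cannot be removed.

\textbf{Proposition 1}. For every $b\ge1$ there are buffers with $n/b$ arbitrarily large such that $\cV_b(r)<\Phi_m^2/m$ for all $r\in[0,1]^n$ and all integers $1\le m<b\log(en/b)/48$.

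\textit{Proof}. See Appendix~\ref{app:p1}.

\subsection{Experience selection with overwriting}

Our rule gives each new trajectory weight one. When the buffer is full, it moves the weights by mean-zero random steps until one of them vanishes. The covariance of a step comes from the next lemma.

\textbf{Lemma 2}. Let $N\ge8$ and let $g_1,\dots,g_N\in\cH$ have Gram matrix $\Gamma$. There is a nonzero $N\times N$ matrix $M\succeq0$ such that
\begin{align}
&M\one=0,\label{eq:Ma}\\
&M\preceq5\Diag(M),\label{eq:Mb}\\
&\tr(\Gamma M)\le30\sum_{i}M_{ii}\dist(g_i,U)^2\quad\text{for every subspace $U$ with }\dim U\le\tfrac58N-1.\label{eq:Mc}
\end{align}
\textit{Proof}. See Appendix~\ref{app:l2}, which also shows how to compute $M$.

Condition~\eqref{eq:Ma} preserves the total weight. Condition~\eqref{eq:Mb} prevents many weights from moving together. Condition~\eqref{eq:Mc} says that a step costs little more than it would if the components of the gradients in $U$ were absent. One matrix $M$ serves for all $U$, so the rule never has to identify a good subspace.

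\begin{algorithm}[h]
\caption{Balanced Overwriting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an integer $k\ge30$
\STATE \textbf{Initialise}: $N=8k$, $b=2N$, an empty buffer
\FOR{$t=1,2,\dots$}
\STATE Insert $g_t$ with weight $w_t=1$
\WHILE{the buffer holds $b$ trajectories}
\STATE Let $A$ index the $N$ smallest weights in the buffer
\STATE Take $M$ from Lemma 2 for $(g_i)_{i\in A}$ and write $M=\sum_j\delta_j\delta_j^\top$ with all $\delta_j\ne0$
\STATE Set $s_j=\min\{w_i/|\delta_j(i)|:\delta_j(i)\ne0\}$ and $Z=\sum_js_j^{-2}$
\STATE Draw $j$ with probability $s_j^{-2}/Z$, and an independent uniform sign $\sigma$
\STATE Set $w_i\leftarrow w_i+\sigma s_j\delta_j(i)$ for $i\in A$
\STATE Discard every trajectory whose weight is zero
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one pass through lines 6--11 of Alg.~\ref{alg} a \emph{move}. Line 8 finds the longest step in each direction that keeps the weights nonnegative for both signs. Line 9 compensates for the unequal step lengths, so that the move has covariance exactly $M/Z$. For at least one sign some weight becomes zero, so each arrival causes at most two moves in expectation.

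A stream is \emph{adaptive} if each $g_t$ may depend on everything that happened before its arrival. Discarded trajectories keep weight zero.

\textbf{Theorem 2}. Run Alg.~\ref{alg} with $k\ge30$ and $b=16k$ on $n$ arrivals of a possibly adaptive stream. Let $w\in\R^n$ be the final weights and let $\hat G=\sum_iw_ig_i$.
\begin{enumerate}
\item[(a)] Each weight is a martingale started at $1$. Moreover $\sum_iw_i=n$, $0\le w_i\le\max\{1,4n/b\}$ and $\Cov(w)\preceq(20n/b)I$.
\item[(b)] Let $V$ be a deterministic subspace with $\dim V\le k$, and let $\Phi$ be a constant with $\sum_i\dist(g_i,V)\le\Phi$ almost surely. Then $\E(\hat G-G)=0$ and $\E\|\hat G-G\|^2\le400\,\Phi^2/k$.
\end{enumerate}
In particular, on every fixed stream the rule is conditionally unbiased and
\begin{equation}\label{eq:main}
\E\|\hat G-G\|^2\le\frac{400\,\Phi_k^2}{k}.
\end{equation}
\textit{Proof}. See Appendix~\ref{app:t2}.

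The algorithm does not use $n$, so the theorem applies after every arrival. Up to a constant factor, \eqref{eq:main} replaces $\Phi_1$ in~\eqref{eq:iid} by $\Phi_{b/16}$. The variance is zero if the gradients span at most $b/16$ dimensions.

Part (a) protects quantities that the rule never sees, such as the gradient of a critic. For any fixed numbers $h_i$ with mean $\bar h$, it gives
\[
\Var\Big(\frac1n\sum_iw_ih_i\Big)\le\frac{20}{b}\cdot\frac1n\sum_i(h_i-\bar h)^2 .
\]
This is twenty times the variance of $b$ independent uniform draws.

\subsection{Optimality of balanced overwriting}

\textbf{Corollary 1}. Fix $g_1,\dots,g_n$, $1\le b\le n$ and $0<\epsilon\le1$, and let $m=\lceil74\,\epsilon^{-2}b\log(en/b)\rceil$.
\begin{enumerate}
\item[(a)] If $b=16k$ with $k\ge30$, then $\ \Phi_m^2/m\le\cV_b^\epsilon\le400\,\Phi_k^2/k$.
\item[(b)] Alg.~\ref{alg} with $6400m$ slots has variance at most $\Phi_m^2/m\le\cV_b^\epsilon$ in every arrival order.
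\item[(c)] Take $\epsilon=1$. There is an arrival order in which every conditionally unbiased rule with $b$ slots ends with variance at least $\Phi_m^2/m$.
\end{enumerate}
\textit{Proof}. For (a), use Theorem~1 and apply~\eqref{eq:main} to the vectors $r_ig_i$. Their distances to any subspace are at most those of the $g_i$. For (b), apply~\eqref{eq:main} with $k=400m$ and use $\Phi_k\le\Phi_m$. For (c), take $r\in\{0,1\}^n$ attaining the maximum in~\eqref{eq:bench}, and present the trajectories with $r_i=1$ first. Once they have arrived, the variance is at least $\cV_b(r)$. The second moment of a martingale cannot decrease afterwards. \hfill$\square$

Parts (b) and (c) give instance optimality in the order-oblivious sense of~\cite{abc}, with a logarithmic factor more memory.

An environment and a policy class determine a set $\mathcal G\subset\cH$ of possible contributions~\eqref{eq:gi}. Its Kolmogorov widths are
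\[
d_k=\inf_{\dim V\le k}\ \sup_{g\in\mathcal G}\dist(g,V).
\]
In the worst case over streams from $\mathcal G$, no logarithm is lost.

\textbf{Corollary 2}. Let $\mathcal G\subset\cH$ be nonempty and bounded.
\begin{enumerate}
\item[(a)] After $n$ arrivals of any adaptive stream from $\mathcal G$, Alg.~\ref{alg} satisfies $\E\|\hat G-G\|^2\le400\,n^2d_k^2/k$.
\item[(b)] Let $b\ge1$, $m=1500b$ and $n\ge m$. There is a sequence of at most $n$ elements of $\mathcal G$, with repetitions, such that every unbiased estimator of its sum that uses $b$ of its elements has variance at least $n^2d_m^2/(32m)$.
\end{enumerate}
\textit{Proof}. See Appendix~\ref{app:c2}.

\section{Related work}

\textbf{Experience selection and mini-batch design}. Prioritised replay samples according to temporal-difference errors~\cite{per}. The methods of~\cite{aes,borsos,hanchi} learn a distribution for importance sampling and compete with~\eqref{eq:iid} or its static analogue. They observe only the sampled gradients, whereas our rule examines each gradient once. Dependent mini-batches have been built from strata~\cite{strat} and repulsive point processes~\cite{repulsive}. Determinantal processes give variance decaying faster than $1/b$ under regularity assumptions on the data and the loss~\cite{dpp}. These works analyse particular designs. Theorem~1 applies to every unbiased design with at most $b$ elements.

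\textbf{Balanced sampling and discrepancy}. Moving weights along a martingale until they reach a boundary is the idea of the cube method~\cite{cube}. Condition~\eqref{eq:Mb} is taken from Bansal and Garg~\cite{bg} and Bansal~\cite{bansal}, who combine it with exact linear constraints. When the whole buffer and a good subspace are known in advance, their rounding is a natural route to bounds like~\eqref{eq:main}. What Theorem~2 adds is a single pass, memory $b$, and no knowledge of the subspace. Combining balance with a covariance guarantee, as in Theorem~2(a), follows the Gram--Schmidt walk design~\cite{gsw}.

On the side of lower bounds, hereditary discrepancy has approximate spectral characterisations~\cite{ntz}. Theorem~1 is in that spirit, but concerns sparse estimators with arbitrary real weights. Lemma~1 and the diagonal scaling in Lemma~2 are variants of the changes of position of Lewis~\cite{lewis} and Forster~\cite{forster}. Corollary~2(b) also uses the classical maximum-volume argument.

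\textbf{Streaming summaries}. VarOpt~\cite{varopt} is a variance-optimal unbiased reservoir for scalar weights. Run on the gradient norms, it makes no use of their directions. Frequent Directions~\cite{fd} competes with the best subspace in one pass, but it is biased and stores linear combinations instead of items. Discrepancy-based coresets can be maintained in a stream by repeated halving, with a memory overhead~\cite{kl}.

\textbf{Thinning and quadrature}. Kernel thinning~\cite{kt} and low-rank thinning~\cite{lrt} improve on independent sampling with equally weighted points. Kernel quadrature with signed weights attains rates governed by the eigenvalues of the kernel~\cite{bach}. For nonnegative weights, the recombination method of Hayakawa, Oberhauser and Lyons~\cite{hol} has a squared error bound of the order of the eigenvalue tail. Corollary~4 below gains a further factor $1/b$, with the tail starting at $b/16$.

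\section{Applications}

We give two consequences of Theorem~2. No experiments are reported.

\subsection{Off-policy gradients}

\textbf{Corollary 3}. Fix $\theta$. Let the trajectories be i.i.d.\ from a behaviour density $q$ that is positive wherever $p_\theta$ is, and let $|R|\le\bar R$. Suppose that the Fisher information $\E_{p_\theta}[\psi_\theta\psi_\theta^\top]$ is finite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then, almost surely, Alg.~\ref{alg} satisfies
\[
\limsup_{n\to\infty}\ \E\Big[\big\|(\hat G-G)/n\big\|^2\ \Big|\ \tau_1,\dots,\tau_n\Big]\le\frac{400\bar R^2}{k}\sum_{j>k}\lambda_j .
\]
\textit{Proof}. Let $V$ be spanned by the top $k$ eigenvectors, or let $V=\R^d$ if $k\ge d$. By the strong law of large numbers and Jensen's inequality,
\[
\limsup_n\frac{\Phi_k}{n}\le\bar R\,\E_{p_\theta}\dist(\psi_\theta,V)\le\bar R\Big(\sum_{j>k}\lambda_j\Big)^{1/2}.
\]
Now apply~\eqref{eq:main}. \hfill$\square$

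The importance ratios enter only through their mean, and may have infinite variance. They still affect the error of $G/n$ as an estimate of $\nabla J(\theta)$.

\subsection{Summarising the experience distribution}

A buffer can also be asked to represent the distribution of experience, as suggested in~\cite{aes}. Let $\kappa$ be a measurable positive semidefinite kernel on experiences with separable reproducing kernel Hilbert space $\cH$. Let $\mu$ be a distribution with $\int\kappa(x,x)\,d\mu(x)<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the associated integral operator. The maximum mean discrepancy (MMD) between two distributions is the distance between their mean embeddings in $\cH$.

\textbf{Corollary 4}. Run Alg.~\ref{alg} on $g_i=\kappa(x_i,\cdot)$, with $x_1,\dots,x_n$ i.i.d.\ from $\mu$. Let $\hat\mu$ put mass $w_i/n$ at $x_i$. Then $\hat\mu$ is a probability measure with at most $16k$ atoms, $\E\hat\mu=\mu$, and
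\[
\E\,\mathrm{MMD}^2(\hat\mu,\mu)\le\frac{400}{k}\sum_{j>k}\lambda_j+\frac1n\sum_j\lambda_j .
\]
\textit{Proof}. The first two claims follow from Theorem~2(a). The nonzero $\lambda_j$ are also the nonzero eigenvalues of $\E[g_1\otimes g_1]$. Taking $V$ to be spanned by its top $k$ eigenvectors gives $\E\Phi_k^2\le n^2\sum_{j>k}\lambda_j$. The selection error has mean zero given the sample, so it is orthogonal to the sampling error. The latter has second moment at most $\frac1n\sum_j\lambda_j$. \hfill$\square$

If $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$, the bound is $O(b^{-\alpha}+1/n)$. The eigenvalue-tail bound of~\cite{hol} gives $O(b^{1-\alpha}+1/n)$.

\section{Conclusion and Discussion}

Sampling in proportion to gradient norms is optimal for independent importance sampling, but not for unbiased selection in general. Once exact cancellations are excluded as in~\eqref{eq:bench}, the least variance from $b$ trajectories lies between $\Phi_m^2/m$ and $400\Phi_k^2/k$, where $k=b/16\ge30$ and $m=O(\epsilon^{-2}b\log(en/b))$. A buffer attains the upper bound while overwriting its contents online.

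The result has three limitations. The constants are large and have not been optimised. The rule needs inner products between gradient contributions, and about $b^3$ arithmetic operations per arrival (Appendix~\ref{app:impl}). At a single parameter it therefore saves memory but no gradient evaluations. Finally, Corollary~1(c) concerns the worst arrival order and loses a logarithm. Proposition~1 shows that this loss is necessary against arbitrary unbiased estimators. We do not know whether it is necessary against rules with nonnegative martingale weights, or whether a comparable lower bound holds for such rules in random order.

\appendices
\section{Proofs}

\subsection{Proof of Lemma 1}\label{app:l1}

Work in $\spn\{g_i\}$, whose dimension exceeds $m$ because $\Phi_m>0$. Zero vectors can be ignored. For invertible $P$ with $\|P\|\le1$, let
\[
S(P)=\sum_i\|Pg_i\|,\qquad h(P)=\log S(P)-\tfrac1m\log|\det P| .
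\]
Let $\sigma_1\le\sigma_2\le\cdots\le1$ be the singular values of $P$. If $V$ is spanned by the first $m$ right singular vectors, then $\|Pg\|\ge\sigma_{m+1}\dist(g,V)$. Hence
\begin{equation}\label{eq:SP}
S(P)\ge\sigma_{m+1}\Phi_m .
\end{equation}
Also $|\det P|\le\sigma_1\sigma_{m+1}^m$, so $h(P)\ge\log\Phi_m-\frac1m\log\sigma_1$. The sublevel sets of $h$ are therefore compact, and $h$ has a minimiser $P$. Put $a_i=Pg_i$ and $S=S(P)$.

For a unit vector $u$ and small $t\ge0$, the map $(I-tuu^\top)P$ is feasible. The derivative of $h$ along this path at $t=0$ must be nonnegative, which gives
\begin{equation}\label{eq:flat}
\sum_i\frac{\langle u,a_i\rangle^2}{\|a_i\|}\le\frac Sm .
\end{equation}
If $u$ is a left singular vector with singular value below $1$, small negative $t$ is feasible too, and \eqref{eq:flat} is an equality. Over any orthonormal family, the left side of~\eqref{eq:flat} sums to at most $S$. So at most $m$ singular values are below $1$. Thus $\sigma_{m+1}=1$, and \eqref{eq:SP} gives $S\ge\Phi_m$.

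Finally, for $r\in[0,1]^n$ and any unit vector $u$, the Cauchy--Schwarz inequality and~\eqref{eq:flat} give
\[
\langle u,PG_r\rangle\le\sum_i|\langle u,a_i\rangle|\le\sqrt{S\cdot S/m}.
\]
This proves Lemma~1.

\subsection{Proof of Theorem 1}\label{app:t1}

We may assume $\Phi_m>0$. Take $P$ and $S$ from Lemma~1, and put $a_i=Pg_i$ and $\ell=b\log(en/b)$. For $T\subset\{1,\dots,n\}$, let $\Pi_T$ be the orthogonal projection onto $\spn\{a_i:i\in T\}$. For $\xi\in\spn\{g_i\}$ define
\[
Q(\xi)=\max_{|T|=b}\|\Pi_T\xi\|,\qquad
r_i(\xi)=\begin{cases}1-\epsilon&\text{if }\langle\xi,a_i\rangle<0,\\ 1&\text{otherwise,}\end{cases}\qquad
Y(\xi)=\sum_ir_i(\xi)\langle\xi,a_i\rangle .
\]
Let $\xi$ be a standard Gaussian vector. Each $\|\Pi_T\xi\|$ is a $1$-Lipschitz function of $\xi$ with mean at most $\sqrt b$. Gaussian concentration and the sub-Gaussian maximal inequality give
\[
\E Q\le\sqrt b+\sqrt{2\log\tbinom nb}\le(1+\sqrt2)\sqrt\ell .
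\]
Direct calculation gives $\E Y=\epsilon S/\sqrt{2\pi}$. Let $c=\epsilon S/\sqrt{37\ell}$. Since $2\pi(1+\sqrt2)^2<37$, we have $\E[Y-cQ]>0$. Fix a vector $\xi$ with $Y(\xi)>c\,Q(\xi)$, and let $r=r(\xi)$.

Let $\hat G$ be any estimator of finite variance that is admissible in the definition of $\cV_b(r)$. Then $P\hat G$ lies in the range of some $\Pi_T$ with $|T|=b$, so $\langle\xi,P\hat G\rangle\le Q(\xi)\|P\hat G\|$. By unbiasedness,
\[
c\,Q(\xi)<Y(\xi)=\E\langle\xi,P\hat G\rangle\le Q(\xi)\,\E\|P\hat G\| .
\]
Hence $Q(\xi)>0$ and $\E\|P\hat G\|>c$. The assumption on $m$ gives $c^2\ge2S^2/m$. Using $\|P\|\le1$ and Lemma~1,
\[
\E\|\hat G-G_r\|^2\ge\E\|P\hat G\|^2-\|PG_r\|^2\ge c^2-\frac{S^2}m\ge\frac{S^2}{m}\ge\frac{\Phi_m^2}m .
\]
This proves Theorem~1.

\subsection{Proof of Proposition 1}\label{app:p1}

Take a $\frac12$-net of the unit sphere of $\R^D$ with at most $5^D$ points. Close it under sign changes and cyclic shifts of the coordinates. The resulting set $X$ has $n_0$ points, where $D\le n_0\le20^D$. By symmetry,
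\[
\sum_{x\in X}xx^\top=\frac{n_0}{D}I .
\]
Every unit vector has inner product at least $\frac12$ with some point of $X$. So the convex hull of $X$ contains the ball of radius $\frac12$.

Let the buffer consist of $b$ copies of $X$ in mutually orthogonal spaces. Then $n=bn_0$ and $\log(en/b)\le4D$.

Fix $r\in[0,1]^n$ and let $G^{(j)}$ be the part of $G_r$ in copy $j$. By the Cauchy--Schwarz inequality, $\|G^{(j)}\|^2\le n_0^2/D$. By the convex hull property, $G^{(j)}$ is the mean of a random vector $2\|G^{(j)}\|x$ with $x$ in copy $j$. This vector has variance $3\|G^{(j)}\|^2$. Using one such vector for each copy gives
\[
\cV_b(r)\le\frac{3n^2}{bD}.
\]
If $m<b\log(en/b)/48$, then $m<bD/12$. Since the $g_i$ are unit vectors, every $V$ of dimension at most $m$ satisfies
\[
\sum_i\dist(g_i,V)\ge\sum_i\dist(g_i,V)^2\ge n\Big(1-\frac m{bD}\Big)\ge\frac n2 .
\]
Thus $\Phi_m^2/m>3n^2/(bD)$. Letting $D$ grow proves Proposition~1.

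\subsection{Proof of Lemma 2}\label{app:l2}

Suppose first that $\Gamma\succ0$. Let the columns of $B$ be an orthonormal basis of $\one^\perp\subset\R^N$. For a positive diagonal matrix $\Lambda$, set
\[
M=B\big(B^\top(\Gamma+\Lambda)B\big)^{-1}B^\top,\qquad\beta_i=\Lambda_{ii}M_{ii}.
\]
Then $M\one=0$ and $\tr((\Gamma+\Lambda)M)=N-1$. Moreover,
\[
x^\top Mx=\max_{v\perp\one}\big(2x^\top v-v^\top(\Gamma+\Lambda)v\big).
\]
This formula shows that $M\preceq\Gamma^{-1}$ and $M\preceq\Lambda^{-1}$. It also shows that decreasing $\Lambda$ increases $M$ in the semidefinite order.

Start from $\Lambda=\tr(\Gamma)I$. Then $\Gamma+\Lambda\preceq2\Lambda$, so $\beta_i\ge\frac12(1-\frac1N)\ge\frac15$ for all $i$. While some $\beta_i$ exceeds $\frac14$, multiply that $\Lambda_{ii}$ by $\frac45$. Since $M$ only increases, all $\beta_j$ stay at least $\frac15$. Since $\beta_i\le\Lambda_{ii}/\lambda_{\min}(\Gamma)$, each index is updated $O(\log(\tr\Gamma/\lambda_{\min}(\Gamma)))$ times. At termination, $\frac15\le\beta_i\le\frac14$ for all $i$. Therefore
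\[
M\preceq\Lambda^{-1}\preceq5\Diag(M),\qquad\tr(\Gamma M)=N-1-\sum_i\beta_i\ge\tfrac34N-1 .
\]

It remains to check~\eqref{eq:Mc}. Write $\Gamma=\Gamma_U+\Gamma_\perp$, where the two terms are the Gram matrices of the projections of the $g_i$ onto $U$ and $U^\perp$. The matrix $\Gamma_U$ has rank at most $\dim U$ and satisfies $0\preceq\Gamma_U\preceq\Gamma$. Hence
\[
\tr(\Gamma_UM)\le\tr(\Gamma_U\Gamma^{-1})\le\dim U\le\tfrac58N-1\le\tfrac56\tr(\Gamma M).
\]
It follows that
\[
\tfrac16\tr(\Gamma M)\le\tr(\Gamma_\perp M)\le5\tr\big(\Gamma_\perp\Diag(M)\big)=5\sum_iM_{ii}\dist(g_i,U)^2 ,
\]
which is~\eqref{eq:Mc}.

If $\Gamma$ is singular, apply the above to the vectors $(g_i,\eta e_i)\in\cH\oplus\R^N$ with $\eta>0$. Their Gram matrix is $\Gamma+\eta^2I$, and their squared distances to $U\subset\cH$ are $\dist(g_i,U)^2+\eta^2$. Conditions \eqref{eq:Ma}--\eqref{eq:Mc} are homogeneous in $M$, so we may normalise $\tr M=1$. Any limit point of these matrices as $\eta\to0$ has the required properties. This proves Lemma~2.

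\subsection{Proof of Theorem 2}\label{app:t2}

Regard each insertion and each move as one step of a process, and freeze the process once arrival $n$ has been handled. The number of steps is almost surely finite. Write $\E'$ for expectation conditional on the past, just before a move. The increment $\Delta=\sigma s_j\delta_j$ of that move is conditionally symmetric and satisfies
\begin{equation}\label{eq:move}
|\Delta_i|\le w_i,\qquad\sum_i\Delta_i=0,\qquad\E'[\Delta\Delta^\top]=M/Z .
\end{equation}
The second identity holds because $\sum_j(\one^\top\delta_j)^2=\one^\top M\one=0$.

\textbf{Part (a)}. If $n<b$ there are no moves, so assume $n\ge b$. By~\eqref{eq:move}, the weights are nonnegative bounded martingales whose sum is $t$ after $t$ arrivals. In a full buffer, each of the $N$ smallest of the $2N$ weights is at most $t/N$. A move at most doubles these weights and leaves the others unchanged. So $w_i\le4n/b$ throughout, and
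\[
\Var(w_i)\le\frac{4n}{b}\,\E w_i=\frac{4n}{b}.
\]
Martingale increments are orthogonal. Padding each $M$ with zeros and using~\eqref{eq:Mb},
\[
\Cov(w)=\E\sum_{\text{moves}}\frac MZ\preceq5\Diag(\Cov(w))\preceq\frac{20n}{b}I .
\]

\textbf{Part (b)}. We may assume $\Phi>0$, since the case $\Phi=0$ follows by letting $\Phi\downarrow0$. An insertion does not change the error $\sum_{i\le t}(w_i-1)g_i$. A move adds to it a conditionally symmetric increment with conditional second moment
\[
c=\E'\Big\|\sum_{i\in A}\Delta_ig_i\Big\|^2=\frac{\tr(\Gamma M)}{Z},
\]
where $\Gamma$ is the Gram matrix of $(g_i)_{i\in A}$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_{\text{moves}}c\le\frac{400\Phi^2}{k}.
\end{equation}
Indeed, the error is then an $L^2$-bounded martingale whose final second moment is the left side of~\eqref{eq:goal}.

Let $\rho_i=\dist(g_i,V)$ and $\nu=2\Phi/N$. We use the potential
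\[
W=\prod_iy_i^{4/N},\qquad y_i=1+\frac{w_i\rho_i}{\nu},
\]
where the product runs over the trajectories that have arrived. Note that $y_i\ge1$ and $W\ge1$.

\emph{Step 1: a move decreases $W$ in expectation.} For $i\in A$ put $x_i=\rho_i\Delta_i/(\nu y_i)$. By~\eqref{eq:move}, $|x_i|\le1$. The move multiplies $y_i$ by $1+x_i$. For $|x|\le1$,
\[
1+\frac x2-\sqrt{1+x}=\frac{x^2/4}{1+x/2+\sqrt{1+x}}\ge\frac{x^2}{12}.
\]
Put $a=\frac1{2N}\sum_{i\in A}x_i$ and $z=\frac1{12N}\sum_{i\in A}x_i^2$, so that $|a|\le\frac12$ and $0\le z\le\frac1{12}$. By the inequality of arithmetic and geometric means, the new potential $W^+$ satisfies
\[
\frac{W^+}{W}\le\Big(\frac1N\sum_{i\in A}\sqrt{1+x_i}\Big)^8\le(1-z+a)^8 .
\]
Reversing the sign $\sigma$ changes $a$ to $-a$ and preserves $z$. The average of the right side over the two signs is therefore at most
\[
(1-z)^8+28a^2+70a^4+28a^6+a^8\le1-6z+48a^2 .
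\]
Here $(1-z)^8\le1-6z$ on $[0,\frac1{12}]$ by convexity, because $(11/12)^8<\frac12$.

Let $v=\E'\sum_{i\in A}x_i^2$. By \eqref{eq:Mb} and~\eqref{eq:move}, $\E'(\sum_{i\in A}x_i)^2\le5v$. Since $N\ge240$,
\begin{equation}\label{eq:drop}
\E'W^+\le W\Big(1-\frac v{2N}+\frac{60v}{N^2}\Big)\le W-\frac{Wv}{4N}.
\end{equation}

\emph{Step 2: the decrease pays for the move.} Let $F=\{i\in A:y_i^2>W\}$. If $|F|\ge N/2$, then
\[
W\ge\prod_{i\in F}y_i^{4/N}>W^{2|F|/N}\ge W,
\]
which is impossible. So $|F|\le N/2-1$. The subspace $U=V+\spn\{g_i:i\in F\}$ therefore has dimension at most $\frac58N-1$. We have $\dist(g_i,U)=0$ for $i\in F$, and $\dist(g_i,U)\le\rho_i$ for all $i$. By~\eqref{eq:Mc},
\[
Wv=\frac1{Z\nu^2}\sum_{i\in A}\frac W{y_i^2}\,\rho_i^2M_{ii}\ \ge\ \frac1{Z\nu^2}\sum_{i\in A}M_{ii}\dist(g_i,U)^2\ \ge\ \frac c{30\nu^2}.
\]
Together with~\eqref{eq:drop}, this gives
\begin{equation}\label{eq:pay}
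\E'W^+\le W-\frac c{120N\nu^2}.
\end{equation}

\emph{Step 3: insertions.} When $t$ trajectories have arrived, define
\[
\widetilde W=W\exp\Big(\frac4{N\nu}\Big(\Phi-\sum_{i\le t}\rho_i\Big)\Big).
\]
Inserting $g_t$ multiplies $W$ by $(1+\rho_t/\nu)^{4/N}\le\exp(4\rho_t/(N\nu))$, so it does not increase $\widetilde W$. The exponential factor is at least $1$ and is unchanged by a move, so \eqref{eq:pay} also holds for $\widetilde W$. Thus
\[
\widetilde W+\frac1{120N\nu^2}\sum_{\text{moves so far}}c
\]
is a nonnegative supermartingale. It starts at $e^2$, and $\widetilde W\ge1$ always. By monotone convergence,
\[
\E\sum_{\text{moves}}c\le120N\nu^2(e^2-1)=60(e^2-1)\frac{\Phi^2}{k}\le\frac{400\Phi^2}{k}.
\]
This is~\eqref{eq:goal}. For a fixed stream, choosing $V$ to attain $\Phi_k$ gives~\eqref{eq:main}. This proves Theorem~2.

\subsection{Proof of Corollary 2}\label{app:c2}

For (a), apply Theorem~2(b) with $\Phi=n\sup_{g\in\mathcal G}\dist(g,V)$ and take the infimum over $V$.

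For (b), assume $d_m>0$. Choose $g_1,\dots,g_m\in\mathcal G$ spanning a parallelepiped whose volume is at least half the supremum of all such volumes. This supremum is finite and positive. Let $L$ be the span of these vectors, and let $L_i$ be the span of all of them except $g_i$. Replacing $g_i$ by $g\in\mathcal G$ multiplies the volume by $\dist(g,L_i)/\dist(g_i,L_i)$. Hence
\[
\dist(g_i,L_i)\ge\tfrac12\sup_{g\in\mathcal G}\dist(g,L_i)\ge\frac{d_m}{2}.
\]
The dual basis $g_1^*,\dots,g_m^*$ of $L$ therefore satisfies $\|g_i^*\|\le2/d_m$.

Let $\dim V\le m/2$, and write $\Pi_V$ and $\Pi_L$ for the orthogonal projections onto $V$ and $L$. Then
\[
\frac m2\le m-\tr(\Pi_L\Pi_V)=\sum_i\langle g_i^*,(I-\Pi_V)g_i\rangle\le\frac2{d_m}\sum_i\dist(g_i,V).
\]
So these $m$ vectors have $\Phi_{m/2}\ge md_m/4$.

Since $m/2=750b\ge74\,b\log(1500e)$, Theorem~1 applies to them with $\epsilon=1$ and with $m/2$ in place of its $m$. It yields a subset whose sum cannot be estimated without bias from $b$ of the vectors with variance below
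\[
\frac{\Phi_{m/2}^2}{m/2}\ge\frac{md_m^2}{8}.
\]
Repeat each member of this subset $\lfloor n/m\rfloor\ge n/(2m)$ times. Repetition creates no new linear combinations of $b$ vectors, so it multiplies the lower bound by $\lfloor n/m\rfloor^2$. The result is at least $n^2d_m^2/(32m)$. This proves Corollary~2.

\section{Implementation}\label{app:impl}

The limit at the end of the proof of Lemma~2 can be avoided by always using $\Gamma+\eta^2I$ for a fixed $\eta>0$. This is the same as running Alg.~\ref{alg} on the stream $(g_i,\eta e_i)\in\cH\oplus\ell_2$. Theorem~2(a) is unchanged, and Theorem~2(b) holds with $\Phi+n\eta$ in place of $\Phi$.

Suppose $\|g_i\|\le\bar g$ for all $i$. The construction in Appendix~\ref{app:l2} then makes $O(b\log(b+b\bar g/\eta))$ updates. Each is a rank-one change of $M$ and costs $O(b^2)$ operations. A pivoted Cholesky factorisation gives the vectors $\delta_j$. Each arrival thus needs at most $b$ new inner products and, in expectation, $O(b^3\log(b+b\bar g/\eta))$ operations in exact real arithmetic. The working storage is $b$ trajectories and $O(b^2)$ numbers.

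\end{document}
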